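\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ex}[1]{\langle #1\rangle}

\title{\bf An Exact Robust Stability Condition for Quantum Systems with Nonlinear Dynamic Uncertainties and No Second Derivative Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small gain theorem for a linear quantum system with a nonlinear dynamic uncertainty uses two integral quadratic constraints. The first bounds the derivative of the perturbation Hamiltonian in one operator ordering. The second bounds its second derivative and has no counterpart in the classical theorem. This paper determines when the second constraint can be removed. We assume that the nominal system is stable, that the uncertainty acts through linearly independent quadratures, and that the first constraint is imposed along the closed loop trajectory with a positive offset. Then a time averaged mean square bound, uniform over all well posed uncertainties, exists if and only if two coupled Riccati inequalities are feasible. This condition reduces to a strict bounded real condition whenever the transfer function from the uncertain force to the output field is left invertible. Otherwise it can be strictly stronger. For a stable two mode system with an optomechanical coupling, no uniform bound exists however small the gain in the constraint.
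\end{abstract}

\section{Introduction}\label{sec:intro}
Much of the theory of quantum feedback control describes an open system by a triple $(S,L,H)$ consisting of a scattering matrix, coupling operators and a Hamiltonian; e.g., see \cite{GJ09,JG10}. Within this framework, the paper \cite{PUJ} gives a small gain theorem for a linear system whose Hamiltonian is perturbed by a function $f$ of an operator $z$ and its adjoint. The paper \cite{P13} allows $f$ to depend also on hidden modes, so that the uncertainty is dynamic. It describes the uncertainty by two quantum stochastic integral quadratic constraints (QSIQCs). With $w=(\partial f/\partial z)^*$, the first QSIQC bounds the time average of $\ex{ww^*}-\gamma^{-2}\ex{zz^*}$. The second bounds the mean square of $\partial^2f/\partial z^2$.

The classical small gain theorem needs nothing like the second QSIQC. Nevertheless, a second derivative bound is assumed in \cite{PUJ,P13} and in the applications and extensions \cite{PJJ,POPA,XPD}. The results which avoid it restrict the perturbation in other ways. The paper \cite{JPU} treats quadratic perturbations. The paper \cite{SVP} gives a sufficient condition for static perturbations under a matrix inequality which controls both $ww^*$ and $w^*w$. The first QSIQC alone gives no direct control of $\ex{w^*w}$.

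This paper asks whether the second QSIQC is needed. The answer depends on how much the output field of the nominal system reveals about the uncertain force. We consider a stable nominal system and a vector $z$ with linearly independent quadratures. We impose only the first QSIQC, with a positive offset, along the closed loop trajectory. The hidden modes and their damping are part of the uncertainty. Our main result is a necessary and sufficient condition for robust mean square stability, in the form of two coupled Riccati inequalities. If the transfer function from the force to the output field is left invertible, this is the usual $H^\infty$ norm condition, and the second QSIQC is redundant. This covers every stable single mode system.

Sufficiency is proved with a Lyapunov operator which depends on the field that has already left the system. This field commutes with the uncertainty, which gives the freedom needed to cancel the second derivative term. The underlying matrix algebra is that of output feedback $H^\infty$ control \cite{GA,ZDG}. Necessity starts from semidefinite duality \cite{BV}, in the spirit of classical converse results \cite{PUS}. The main work is to turn a dual solution into a Hamiltonian. For this we use the negative mass construction of Tsang and Caves \cite{TC} as an internal model, as in the Youla parameterization; see \cite{SPV} for a quantum Youla parameterization with field coupling.

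To illustrate the results, we consider a parametric amplifier with parametric gain $\nu$. When it is damped directly, the second QSIQC is redundant. When it is damped through an optomechanical coupling, the exact condition for small $\nu>0$ is $\gamma>1/\nu$, although the $H^\infty$ norm stays bounded as $\nu\to0$. For $\nu=0$, no value of $\gamma$ suffices.

\section{Quantum Systems with a Single Uncertainty Constraint}\label{sec:systems}
We write the model of \cite{P13} in quadrature form and allow $z$ to be a vector. The symbol $^*$ denotes the operator adjoint, $^\#$ the entrywise adjoint or complex conjugate, and $^\dagger$ the transpose of $^\#$. With dimensions determined by the context, let
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad
\Lambda=\frac1{\sqrt2}\begin{bmatrix}I&\imath I\end{bmatrix}.
\]
Then $\Lambda\Lambda^T=0$, $\Lambda^\dagger\Lambda=\frac12(I+\imath J)$ and $\Lambda^\dagger\Lambda+\Lambda^T\Lambda^\#=I$. In particular, for any complex square matrix $U$,
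\begin{equation}\label{trace}
2\re\tr(\Lambda U\Lambda^\dagger)=\tr(\re U)-\tr(J\im U).
\end{equation}

The nominal system has $n$ modes with annihilation operators $a=\Lambda x$, where $x=[q^T~p^T]^T$ and $[x,x^T]=\imath J$. The uncertainty has a finite number of further modes $b$. The complete system has $S=I$ and
\begin{equation}\label{SLH}
H=\tfrac12x^TMx+f(b,b^\#,z,z^\#),\qquad
L=\begin{bmatrix}L_a\\L_b\end{bmatrix},\qquad
L_a=\Lambda Nx,\qquad z=\Lambda Cx.
\end{equation}
Here $M=M^T$, $N$ and $C\in\mathbb R^{2r\times2n}$ are known real matrices, $f$ is self-adjoint, and $L_b$ is linear in $b$ and $b^\#$. All input fields are in the vacuum state. Let
\[
A=JM+\tfrac12JN^TJN,\qquad B=JC^T,\qquad B_0=JN^TJ,
\]
so that
\begin{equation}\label{PR}
A^TJ+JA=-N^TJN,\qquad JB_0=-N^TJ,\qquad C=B^TJ.
\end{equation}
We assume throughout that $A$ is Hurwitz and that $C$ has full row rank. The rank assumption ensures that $-\imath[x,f]=Bu$ determines a unique vector $u$ of symmetric operators, which we call the force. The vector $w=\Lambda u$ has entries $(\partial f/\partial z_j)^*$. For $r=1$, it is the operator $w_1$ of \cite{P13}.

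Let $W$ and $Y$ be the quadratures of the input and output fields associated with $L_a$. The Heisenberg equations are (e.g., see \cite{GJ09,JNP})
\begin{equation}\label{qsde}
dx=(Ax+Bu)dt+B_0dW,\qquad dY=Nx\,dt+dW,\qquad dWdW^T=\tfrac12(I+\imath J)dt.
\end{equation}
Let $\Psi$ be the initial state vector of the modes and fields, after purification if necessary. For vectors $\xi$, $\eta$ of symmetric operators, $\ex{\xi\eta^T}$ is the matrix of inner products $(\xi_j\Psi,\eta_k\Psi)$. Thus
\[
\ex{w^Tw^\#}=\sum_j\ex{w_jw_j^*}=\tr\big(\Lambda\ex{uu^T}\Lambda^\dagger\big).
\]

An {\em uncertainty} consists of $b$, $f$, $L_b$ and an initial state of the modes. It is {\em well posed} if the following hold: (\ref{SLH}) generates a unitary evolution $\mathcal U(t)$; the vectors $x(t)\Psi$, $Y(t)\Psi$, $u(t)\Psi$ exist; $u(\cdot)\Psi$ is locally square integrable; and (\ref{qsde}) holds on $\Psi$ in integrated form. It is {\em linear} if $f$ is quadratic and the initial state has finite second moments. Linear uncertainties are well posed.

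We have $x(t)=\mathcal U(t)^*x\,\mathcal U(t)$. Also $Y(t')=\mathcal U(t)^*W(t')\mathcal U(t)$ for $t'\le t$, which is the non-demolition property; e.g., see \cite{BHJ}. Hence every well posed uncertainty satisfies
\begin{equation}\label{QND}
\im\ex{x(t)x(t)^T}=\tfrac12J,\qquad
\im\ex{x(t)Y(t')^T}=0,\qquad
\im\ex{Y(t)Y(t')^T}=\tfrac12t'J\qquad(t'\le t).
\end{equation}

Given $\gamma>0$ and $\delta>0$, let $\mathcal W$ be the set of well posed uncertainties for which
\begin{equation}\label{iqc}
\limsup_{T\to\infty}\frac1T\int_0^T\Big(\ex{w(t)^Tw(t)^\#}-\frac1{\gamma^2}\ex{z(t)^Tz(t)^\#}\Big)dt\le\delta.
\end{equation}
This is the first QSIQC of \cite{P13}. There it is required for an unspecified class of exosystems, but it is used only for the interconnection with the nominal system. We require it only for that interconnection. Our sufficient conditions therefore apply to every class of exosystems containing the nominal system, and to every fixed $L_b$. Our necessary conditions concern the set $\mathcal W$ itself.

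\begin{definition}\label{D1}
The system (\ref{SLH}) is {\em robustly mean square stable} if there is a constant $c$ such that every uncertainty in $\mathcal W$ satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\ex{x(t)^Tx(t)}dt\le c.
\]
\end{definition}
As in \cite{P13}, a single constant $c$ must serve for all uncertainties.

\section{Main Results}\label{sec:main}
For a real symmetric matrix $P$, define
\[
\mathcal R(P)=A^TP+PA+PBB^TP+\frac1{\gamma^2}C^TC,\qquad
\mu(P)=\Lambda B^TPB\Lambda^T.
\]
Up to a numerical factor, $\mu(P)$ is the matrix of double commutators $[z_j,[z_k,x^TPx]]$, which multiplies the second derivative of $f$ in \cite{PUJ,P13}. It vanishes if and only if $B^TPB$ commutes with $J$. Let $\mathcal V$ be the largest subspace of $\ker N$ such that $A\mathcal V\subset\mathcal V+\ran B$. This is the weakly unobservable subspace, consisting of the states which a suitable force can hide from the output; see \cite{TSH}. We consider the following conditions on real symmetric matrices $P_1$, $P_2$:
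\begin{gather}
\mathcal R(P_1)<0,\qquad P_1<P_2,\qquad \mu(P_2)=0;\label{C1}\\
\mathcal R(P_2)<\tau N^TN\ \text{ for some }\tau\in\mathbb R;\label{C2}\\
h^T\mathcal R(P_2)h<0\ \text{ for all nonzero }h\in\mathcal V.\label{C3}
\end{gather}
After taking Schur complements, these are linear matrix inequalities.

\begin{theorem}\label{T1}
Suppose that $A$ is Hurwitz, $C$ has full row rank, $\gamma>0$ and $\delta>0$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] The system (\ref{SLH}) is robustly mean square stable.
\item[(ii)] There exist $P_1,P_2$ satisfying (\ref{C1}) and (\ref{C2}).
\item[(iii)] There exist $P_1,P_2$ satisfying (\ref{C1}) and (\ref{C3}).
\end{enumerate}
If these fail, then $\mathcal W$ contains linear uncertainties with at most $5n+3r$ modes for which the closed loop matrix is Hurwitz and the steady state value of $\ex{x^Tx}$ is arbitrarily large.
\end{theorem}

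We will use the transfer functions
\[
G(s)=C(sI-A)^{-1}B,\qquad G_Y(s)=N(sI-A)^{-1}B,\qquad G_0(s)=C(sI-A)^{-1}B_0.
\]

\begin{corollary}\label{Cor1}
Under the assumptions of Theorem \ref{T1}, suppose that $G_Y(s)$ has full column rank for some $s$. Then the system is robustly mean square stable if and only if $\|G\|_\infty<\gamma$. The rank condition holds if $NB$ has full column rank, and it always holds if $n=1$.
\end{corollary}

\noindent{\em Remark.}
For $r=1$, if the second QSIQC is also imposed, then $\|G\|_\infty<\gamma$ is sufficient with no condition on $G_Y$. This follows from the argument of \cite{P13} with the Lyapunov operator $x^TP_1x$, where $\mathcal R(P_1)<0$. However, the full $2\times2$ matrix $G$ must be used. The condition printed in \cite{P13} bounds only the scalar $\Lambda^\#G\Lambda^T$, and this is not enough. To see this, take the nominal Hamiltonian $a_1^*a_1-a_2^*a_2$, with $L_a=\sqrt2a$ and $z=(q_1+\imath q_2)/\sqrt2$. Then $G$ is diagonal with zero trace, so $\Lambda^\#G\Lambda^T=0$. The perturbation $f=-\frac k2(z^2+z^{*2})$ satisfies both QSIQCs with $\gamma=1/k$, but the closed loop is exponentially unstable for $k>2$.

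\medskip
The proof of Theorem \ref{T1} requires several lemmas. We write $^+$ for the pseudoinverse.

\begin{lemma}\label{L1}
Let $F$ be a real matrix of full column rank and let $U$ be a complex matrix. If $FU+U^\dagger F^T$ is real, then $\im U=DF^T$ for a real symmetric matrix $D$.
\end{lemma}
{\em Proof:} We have $F\im U=(\im U)^TF^T$. Hence $\im U=DF^T$ with $D=F^+(\im U)^T$. Since $FDF^T$ is symmetric, so is $D$. \hfill$\Box$

\medskip
A {\em dual solution} is a collection of real matrices $X_1,X_2,\Omega\ge0$, $\Delta=\Delta^T$, $K_1$, $K_2$ such that $X=X_1+X_2\neq0$ and, with $A_j=A+BK_j$,
\begin{gather}
A_1X_1+X_1A_1^T+\Omega=0,\label{d1}\\
A_2X_2+X_2A_2^T+B\Delta B^T=\Omega,\qquad \Lambda\Delta\Lambda^\dagger=0,\qquad NX_2=0,\label{d2}\\
\tr(K_1X_1K_1^T)+\tr(K_2X_2K_2^T)\le\gamma^{-2}\tr(CXC^T).\label{d3}
\end{gather}

\begin{lemma}\label{L2}
Each of (ii) and (iii) holds if and only if there is no dual solution.
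\end{lemma}
{\em Proof:} The condition $\Lambda\Delta\Lambda^\dagger=0$ means that $\Delta$ anticommutes with $J$. Hence the corresponding matrices $B\Delta B^T$ form the orthogonal complement of $\{P:\mu(P)=0\}$ in the real symmetric matrices. Since $\mathcal V\subset\ker N$, (ii) implies (iii).

Suppose that (iii) holds and a dual solution exists. If $\phi\in\ker X_2\cap\ker B^T$, then (\ref{d2}) gives $\phi^T\Omega\phi=0$. Hence $\Omega\phi=0$, and (\ref{d2}) then gives $X_2A^T\phi=0$. Taking orthogonal complements, $A\ran X_2\subset\ran X_2+\ran B$. Therefore $\ran X_2\subset\mathcal V$, and so $\sum_j\tr(\mathcal R(P_j)X_j)<0$. On the other hand, completing the square gives
\[
\mathcal R(P_j)\ge A_j^TP_j+P_jA_j-K_j^TK_j+\gamma^{-2}C^TC.
\]
By (\ref{d1})--(\ref{d3}), the same sum is at least $\tr((P_2-P_1)\Omega)\ge0$. This is a contradiction.

Finally, suppose that (ii) fails. Put $\tau_1=0$ and $\tau_2=\tau$, and consider the three matrices
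\[
\begin{bmatrix}A^TP_j+P_jA+\gamma^{-2}C^TC-\tau_jN^TN&P_jB\\B^TP_j&-I\end{bmatrix}\quad(j=1,2),\qquad P_1-P_2.
\]
As $P_1,P_2,\tau$ vary subject to $\mu(P_2)=0$, these triples form an affine set which misses the open cone of negative definite triples. By separation, there are positive semidefinite matrices $\left[\begin{smallmatrix}X_j&U_j^T\\U_j&\Theta_j\end{smallmatrix}\right]$ and $\Omega$, not all zero, whose pairing with this affine set is nonnegative. With $K_j=U_jX_j^+$, we have $U_j=K_jX_j$ and $\Theta_j\ge K_jX_jK_j^T$. The terms of the pairing which are linear in $P_1$, $P_2$ and $\tau$ must vanish, which gives (\ref{d1}) and (\ref{d2}). The constant term gives $\tr(\Theta_1+\Theta_2)\le\gamma^{-2}\tr(CXC^T)$, and hence (\ref{d3}). If $X$ were zero, then $U_j$, $\Theta_j$ and $\Omega$ would all vanish. Thus we have a dual solution. \hfill$\Box$

\medskip
Given a solution of (\ref{C1}), (\ref{C2}), we pass the output field through the filter
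\begin{equation}\label{filter}
d\hat x=\hat A\hat x\,dt+K(dY-N\hat x\,dt),\qquad\hat x(0)=0,
\end{equation}
where $R=P_2-P_1$, $\hat A=A+BB^TP_1+R^{-1}\mathcal R(P_1)$ and $K=\frac\tau2R^{-1}N^T$. The filter is used only in the analysis and does not act on the system. For the extended vector $\xi=[x^T~\hat x^T]^T$, define
\[
\tilde A=\begin{bmatrix}A&0\\KN&\hat A-KN\end{bmatrix},\quad
\tilde B=\begin{bmatrix}B\\0\end{bmatrix},\quad
\tilde B_0=\begin{bmatrix}B_0\\K\end{bmatrix},\quad
\tilde C=\begin{bmatrix}C&0\end{bmatrix},\quad
\tilde P=\begin{bmatrix}P_2&-R\\-R&R\end{bmatrix}.
\]

\begin{lemma}\label{L3}
The matrix $\tilde P$ is positive definite, $\tilde A$ is Hurwitz, and there exists $\delta_0>0$ such that
\begin{equation}\label{ext}
\tilde A^T\tilde P+\tilde P\tilde A+\tilde P\tilde B\tilde B^T\tilde P+\gamma^{-2}\tilde C^T\tilde C\le-\delta_0I.
\end{equation}
\end{lemma}
{\em Proof:} Regard $x,\hat x$ as real vectors and put $e=x-\hat x$. Then $\xi^T\tilde P\xi=x^TP_1x+e^TRe$. Also $P_1>0$, because $A$ is Hurwitz and $\mathcal R(P_1)<0$. Hence $\tilde P>0$. The quadratic form of the left side of (\ref{ext}) is
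\begin{align*}
&2x^TP_1Ax+2e^TR\big((A-\hat A)x+(\hat A-KN)e\big)+|B^T(P_1x+Re)|^2+\gamma^{-2}|Cx|^2\\
&\quad=x^T\mathcal R(P_1)x-2e^T\mathcal R(P_1)x+e^T\big(\mathcal R(P_1)+\mathcal R(P_2)-\tau N^TN\big)e\\
&\quad=\hat x^T\mathcal R(P_1)\hat x+e^T\big(\mathcal R(P_2)-\tau N^TN\big)e.
\end{align*}
This is negative definite. It follows from Lyapunov's theorem that $\tilde A$ is Hurwitz. \hfill$\Box$

\medskip
The next three lemmas turn a dual solution into an uncertainty. They involve rational matrices with complex coefficients. For such a matrix, put $(\im F)(s)=(F(s)-F(\bar s)^\#)/(2\imath)$. If $F$ is stable and strictly proper with impulse response $\check F$, put $\Gr[F]=\int_0^\infty\check F\check F^\dagger dt$ and $\|F\|_2^2=\tr\Gr[F]$.

\begin{lemma}\label{L4}
Let $\Phi$ and $\rho$ be stable proper rational matrices with $2r$ rows such that
\begin{equation}\label{spec}
\rho+\rho^\dagger=\Phi\Phi^\dagger\ \text{ on }\imath\mathbb R,\qquad
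\rho(\infty)=\rho(\infty)^\dagger,\qquad\Lambda\Phi(\infty)=0.
\end{equation}
Let $D$ be real and symmetric, and put $Q=D+2\im\rho$. For every $\eta>0$, there is a linear uncertainty with at most $n+2r+\deg\Phi$ modes such that the closed loop matrix is Hurwitz and, in steady state,
\begin{equation}\label{real}
\ex{w^Tw^\#}\le\|\Lambda\Phi\|_2^2+\|QG_0\|_2^2+\eta,\qquad
\ex{xx^T}\ge\Gr[(sI-A)^{-1}B\Phi]-\eta I.
\end{equation}
Here $\deg$ denotes the McMillan degree.
\end{lemma}
{\em Proof:} First suppose that $\Phi$ is strictly proper. Choose a minimal realization $\Phi=C_\beta(sI-A_\beta)^{-1}B_\beta$ whose controllability Gramian is $I$, so that $A_\beta+A_\beta^\dagger+B_\beta B_\beta^\dagger=0$. Then $\rho=C_\beta(sI-A_\beta)^{-1}C_\beta^\dagger$, since this is the unique stable strictly proper solution of (\ref{spec}).

The uncertainty consists of $\deg\Phi$ modes $\beta$ and of $n$ modes with quadratures $q',p'$. Put $x'=[q'^T~-p'^T]^T$, so that $[x',x'^T]=-\imath J$. Then the entries of $\zeta=C(x-x')$ commute. Define
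\[
f=-\tfrac12x'^TMx'+\tfrac\imath2\beta^\dagger(A_\beta-A_\beta^\dagger)\beta
+\zeta^T(C_\beta\beta+C_\beta^\#\beta^\#)+\tfrac12\zeta^TD\zeta,\qquad
L_b=\begin{bmatrix}\Lambda^\#Nx'\\-B_\beta^\dagger\beta\end{bmatrix}.
\]
This Hamiltonian depends on $x$ only through $Cx$, that is, through $z$ and $z^\#$. The force is $u=C_\beta\beta+C_\beta^\#\beta^\#+D\zeta$, and
\[
dx'=(Ax'+Bu)dt+B_0dW',\qquad
d\beta=(A_\beta\beta-\imath C_\beta^\dagger\zeta)dt+B_\beta d\mathcal B.
\]
Here $dW'dW'^T=\frac12(I-\imath J)dt$, and $\mathcal B$ is a vacuum annihilation process. The force cancels in the equation
\[
d(x-x')=A(x-x')dt+B_0\,d(W-W'),
\]
and $W-W'$ has Ito matrix $I$. In the variables $x-x'$, $(\beta,\beta^\#)$, $x$, the closed loop matrix is block triangular with Hurwitz diagonal blocks.

The transfer function from $\zeta$ to $u$ is $Q$. Hence, in steady state, $u$ is the sum of two uncorrelated terms. One is the response of $\Phi$ to $d\mathcal B$ plus its adjoint, and the other is the response of $QG_0$ to $d(W-W')$. Thus $\ex{uu^T}=\Gr[\Phi]+\Gr[QG_0]$. Similarly, $\ex{xx^T}$ is the sum of $\Gr[(sI-A)^{-1}B\Phi]$ and a positive semidefinite contribution from $W,W'$. This proves (\ref{real}) with $\eta=0$.

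In general, apply this construction to
\[
\Phi^{(k)}(s)=\frac k{s+k}\Phi(s),\qquad
\rho^{(k)}(s)=\frac{k^2\rho(s)}{k^2-s^2}-\frac{k\rho(k)}{2(k-s)}+\frac{k\rho(k)^\dagger}{2(k+s)},\qquad k>0.
\]
The pole of $\rho^{(k)}$ at $s=k$ cancels, and the sum of its last two terms is skew-Hermitian on $\imath\mathbb R$. Hence this pair is stable and strictly proper and satisfies (\ref{spec}). Also $\deg\Phi^{(k)}\le\deg\Phi+2r$. Since $\rho(\infty)$ is Hermitian, the pair converges pointwise and boundedly on $\imath\mathbb R$ to $(\Phi,\rho)$ as $k\to\infty$. The functions $\Lambda\Phi$, $G_0$ and $(sI-A)^{-1}$ are square integrable on $\imath\mathbb R$. Therefore (\ref{real}) holds for large $k$, by Parseval's identity and dominated convergence. \hfill$\Box$

\medskip
The next lemma replaces the term $\Delta$ in (\ref{d2}) by components of the force in $\ker\Lambda$, which do not contribute to $\ex{w^Tw^\#}$.

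\begin{lemma}\label{L5}
Given a dual solution, there are complex matrices $E,\Pi,\Sigma\ge0$ and $K_3$ such that $\Lambda\Pi=\Lambda\Sigma=0$, $\Lambda K_3=\Lambda K_2$ and
\begin{equation}\label{split}
X_2=E+B\Pi B^T,\qquad (A+BK_3)E+E(A+BK_3)^\dagger+B\Sigma B^T=\Omega.
\end{equation}
Moreover, $NE=0$ and $NB\Pi=0$.
\end{lemma}
{\em Proof:} The matrix $F=B\Lambda^T$ has full column rank $r$. Write $X_2$ in block form $\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right]$, using a congruence which takes $F$ to $[0~I]^T$, and let $\Pi_0=X_{22}-X_{21}X_{11}^+X_{12}$. This gives
\[
X_2=E+F\Pi_0F^\dagger,\qquad E\ge0,\qquad\Pi_0\ge0,\qquad\ran E\cap\ran F=\{0\}.
\]
By (\ref{d2}),
\[
\Theta:=\Omega-A_2E-EA_2^T=B\Delta B^T+A_2F\Pi_0F^\dagger+F\Pi_0F^\dagger A_2^T.
\]
If $F^\dagger\phi=0$, then $B^T\phi=\Lambda^\dagger\Lambda B^T\phi$, and so $\phi^\dagger\Theta\phi=0$. Therefore $\Theta=F\Upsilon^\dagger+\Upsilon F^\dagger$ for some matrix $\Upsilon$.

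If in addition $E\phi=0$, then $\phi^\dagger\Omega\phi=0$ and hence $\Omega\phi=0$. It follows that $F\Upsilon^\dagger\phi=-EA_2^T\phi$. This vector lies in $\ran E\cap\ran F$, so $\Upsilon^\dagger\phi=0$. Thus $\ran\Upsilon\subset\ran E+\ran F$, and we can write $\Upsilon=E\Gamma_1^\dagger+F\Gamma_2$. With $\Sigma_0=\Gamma_2+\Gamma_2^\dagger$,
\[
\Theta=F\Gamma_1E+E\Gamma_1^\dagger F^\dagger+F\Sigma_0F^\dagger.
\]
For $\phi\in\ker E$, we obtain $\phi^\dagger F\Sigma_0F^\dagger\phi=\phi^\dagger\Omega\phi\ge0$. Also $F^\dagger\ker E=\mathbb C^r$, because $\ran E\cap\ran F=\{0\}$. Hence $\Sigma_0\ge0$.

Now take $K_3=K_2+\Lambda^T\Gamma_1$, $\Pi=\Lambda^T\Pi_0\Lambda^\#$ and $\Sigma=\Lambda^T\Sigma_0\Lambda^\#$. The last assertion holds because $NX_2N^T=0$ and both summands of $X_2$ are positive semidefinite. \hfill$\Box$

\begin{lemma}\label{L6}
Given a dual solution, there are a real symmetric matrix $D$ and, for each $\epsilon>0$, a stable proper pair $(\Phi_\epsilon,\rho_\epsilon)$ satisfying (\ref{spec}), such that $\deg\Phi_\epsilon\le4n+r$ and
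\begin{gather}
\|\Lambda\Phi_\epsilon\|_2^2\le\tfrac12\gamma^{-2}\tr(CXC^T),\label{a1}\\
\lim_{\epsilon\to0}\Gr[(sI-A)^{-1}B\Phi_\epsilon]=X,\label{a2}\\
\lim_{\epsilon\to0}\|(D+2\im\rho_\epsilon)G_0\|_2=0.\label{a3}
\end{gather}
\end{lemma}
{\em Proof:} We use the matrices of Lemma \ref{L5}. By (\ref{split}), the quadratic forms of $\Omega$ and $B\Sigma B^T$ agree on $\ker E$. Hence there is a unitary matrix $O$ with $O\Omega^{1/2}\phi=(B\Sigma B^T)^{1/2}\phi$ for all $\phi\in\ker E$. Write $(B\Sigma B^T)^{1/2}O=B\mathcal D$. Then $\mathcal D\mathcal D^\dagger=\Sigma$ and $\Lambda\mathcal D=0$. Since $(B\mathcal D-\Omega^{1/2})^\dagger$ vanishes on $\ker E$, there is a matrix $\Gamma$ with $B\mathcal D=\Omega^{1/2}-E\Gamma^\dagger$. Define
\[
\mathcal A=\begin{bmatrix}A_1&\Omega^{1/2}\Gamma\\0&A+BK_3-\Omega^{1/2}\Gamma\end{bmatrix},\quad
\mathcal F=\begin{bmatrix}\Omega^{1/2}\\-E\Gamma^\dagger\end{bmatrix},\quad
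\mathcal X=\begin{bmatrix}X_1&0\\0&E\end{bmatrix},
\]
and let $\mathcal K=[K_1~K_3]$, $\mathcal T=[I~I]$, $\mathcal Z(s)=(sI-\mathcal A)^{-1}$. Block multiplication using (\ref{d1}) and (\ref{split}) gives
\begin{equation}\label{big}
\mathcal A\mathcal X+\mathcal X\mathcal A^\dagger+\mathcal F\mathcal F^\dagger=0,\qquad
\mathcal T\mathcal A=A\mathcal T+B\mathcal K,\qquad
\mathcal T\mathcal F=B\mathcal D.
\end{equation}
The first equation implies $\ran\mathcal F\subset\ran\mathcal X$ and $e^{\mathcal At}\mathcal Xe^{\mathcal A^\dagger t}\le\mathcal X$ for $t\ge0$. Thus $e^{\mathcal At}$ is bounded on $\ran\mathcal X$. With $\mathcal F_\epsilon=[\mathcal F~~\sqrt{2\epsilon}\,\mathcal X^{1/2}]$, it follows that $\mathcal Z(s+\epsilon)\mathcal F_\epsilon$ is stable and
\begin{equation}\label{gram}
\Gr[\mathcal Z(s+\epsilon)\mathcal F_\epsilon]=\mathcal X.
\end{equation}
Let $\rho_0(s)=\mathcal K\mathcal Z(s)(\mathcal X\mathcal K^\dagger+\mathcal F\mathcal D^\dagger)+\frac12\Sigma$ and define
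\[
\Phi_\epsilon(s)=\begin{bmatrix}\mathcal K\mathcal Z(s+\epsilon)\mathcal F_\epsilon+[\mathcal D~~0]&\ \dfrac{\sqrt{2\epsilon}\,s}{1+\epsilon s}\Pi^{1/2}\end{bmatrix},\qquad
\rho_\epsilon(s)=\rho_0(s+\epsilon)+\frac s{1+\epsilon s}\Pi.
\]
Both are stable and proper. Since $\Pi$ has rank at most $r$, we have $\deg\Phi_\epsilon\le4n+r$. For $s\in\imath\mathbb R$ and $\mathcal Z=\mathcal Z(s+\epsilon)$, (\ref{big}) gives $\mathcal Z\mathcal F_\epsilon\mathcal F_\epsilon^\dagger\mathcal Z^\dagger=\mathcal Z\mathcal X+\mathcal X\mathcal Z^\dagger$. Condition (\ref{spec}) follows.

{\em Proof of (\ref{a1}).} By (\ref{gram}) and Lemma \ref{L5},
\[
\|\Lambda\Phi_\epsilon\|_2^2=\tr\big(\Lambda(K_1X_1K_1^T+K_2EK_2^T)\Lambda^\dagger\big).
\]
Now use $E\le X_2$, (\ref{trace}) and (\ref{d3}).

{\em Proof of (\ref{a2}).} By (\ref{big}), $B\mathcal K=(sI-A)\mathcal T-\mathcal T\mathcal Z(s+\epsilon)^{-1}+\epsilon\mathcal T$. Therefore
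\begin{align*}
(sI-A)^{-1}B\Phi_\epsilon&=\begin{bmatrix}\mathcal T\mathcal Z(s+\epsilon)\mathcal F_\epsilon&\ \frac{\sqrt{2\epsilon}}{1+\epsilon s}B\Pi^{1/2}\end{bmatrix}\\
&\quad+(sI-A)^{-1}\begin{bmatrix}\epsilon\mathcal T\mathcal Z(s+\epsilon)\mathcal F_\epsilon-[0~~\sqrt{2\epsilon}\,\mathcal T\mathcal X^{1/2}]&\ \frac{\sqrt{2\epsilon}}{1+\epsilon s}AB\Pi^{1/2}\end{bmatrix}.
\end{align*}
The first term has Gramian $\mathcal T\mathcal X\mathcal T^T+B\Pi B^T=X$. The second is $O(\sqrt\epsilon)$ in the norm $\|\cdot\|_2$.

{\em Proof of (\ref{a3}).} By (\ref{big}),
\[
(\mathcal X\mathcal K^\dagger+\mathcal F\mathcal D^\dagger)B^T=(sI-\mathcal A)\mathcal X\mathcal T^T-\mathcal X\mathcal T^T(sI+A^T).
\]
Hence $(\rho_0(s)+s\Pi)B^T=U-\sigma(s)(sI+A^T)$, where
\[
U=\mathcal K\mathcal X\mathcal T^T+\tfrac12\Sigma B^T-\Pi B^TA^T,\qquad
\sigma(s)=\mathcal K\mathcal Z(s)\mathcal X\mathcal T^T-\Pi B^T.
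\]
Again by (\ref{big}), $BU+U^\dagger B^T=-AX-XA^T$, which is real. Lemma \ref{L1} gives a real symmetric $D$ with $\im U=-\frac12DB^T$. Put $Q_0=D+2\im\rho_0$. Then
\[
(Q_0(s)+2s\im\Pi)B^T=-2(\im\sigma)(s)\,(sI+A^T).
\]
Since $EN^T=0$ and $\Pi B^TN^T=0$, we have $\sigma(s)N^T=K_1(sI-A_1)^{-1}X_1N^T$. This has real coefficients, so $(\im\sigma)N^T=0$. On the other hand, (\ref{PR}) gives $G_0(s)=B^TJ(sI-A)^{-1}B_0$ and
\[
(sI+A^T)J(sI-A)^{-1}B_0=-N^TJ\big(I+N(sI-A)^{-1}B_0\big).
\]
Combining these facts, we obtain
\begin{equation}\label{null}
Q_0G_0+G_1=0,\qquad\text{where }G_1(s)=2s(\im\Pi)G_0(s).
\end{equation}
The function $G_1$ is stable. It is strictly proper because $\Pi CB_0=-\Pi B^TN^TJ=0$. Subtracting (\ref{null}), evaluated at $s+\epsilon$, gives
\[
(D+2\im\rho_\epsilon)G_0=Q_0(s+\epsilon)\big(G_0(s)-G_0(s+\epsilon)\big)+\Big(\frac{G_1(s)}{1+\epsilon s}-G_1(s+\epsilon)\Big).
\]
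The last bracket tends to zero in $\|\cdot\|_2$. The strictly proper part of $Q_0$ has a bounded impulse response, so $Q_0(s+\epsilon)$ is a fixed constant plus a term which is $O(\epsilon^{-1/2})$ in $\|\cdot\|_2$. Also $G_0(s)-G_0(s+\epsilon)$ is $O(\epsilon)$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Hence the first term is $O(\sqrt\epsilon)$ in $\|\cdot\|_2$. \hfill$\Box$

\medskip\noindent
{\em Proof of Theorem \ref{T1}.} Conditions (ii) and (iii) are equivalent by Lemma \ref{L2}.

Suppose that (ii) holds, and consider any uncertainty in $\mathcal W$ together with the filter (\ref{filter}). Put $\Xi(t)=\ex{\xi\xi^T}$ and $U(t)=\ex{u\xi^T}$. The increments of $W\Psi$ after time $t$ are orthogonal to $\xi(t)\Psi$. Hence $\Xi$ is locally absolutely continuous and, for almost all $t$,
\begin{equation}\label{moment}
\dot\Xi=\tilde A\Xi+\Xi\tilde A^T+\tilde BU+U^\dagger\tilde B^T+\tfrac12\tilde B_0(I+\imath J)\tilde B_0^T.
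\end{equation}
The vector $\hat x(t)$ is a fixed real linear functional of $Y(t')$, $t'\le t$. By (\ref{QND}), the function $\im\Xi(t)$ is therefore the same as for $f=0$. This has two consequences. First, since $\tilde A$ is Hurwitz, $\im\Xi(t)$ is bounded independently of $t$ and of the uncertainty. Second, comparing (\ref{moment}) with the same equation for $f=0$ shows that $\tilde BU+U^\dagger\tilde B^T$ is real. By Lemma \ref{L1}, $\im U(t)=D(t)\tilde B^T$ with $D(t)$ real and symmetric.

We have no bound on $D(t)$, which plays the role of the mean Hessian of $f$, but it drops out of the estimate. Indeed, let $v=\tilde B^T\tilde P\xi$. Then $\im\ex{uv^T}=DB^TP_2B$. Since $\mu(P_2)=0$, the matrix $B^TP_2BJ$ is antisymmetric, and so $\tr(J\im\ex{uv^T})=0$. Using (\ref{trace}) and $\ex{(u-v)(u-v)^T}\ge0$, we obtain
\[
2\re\tr\ex{uv^T}=4\re\tr\big(\Lambda\ex{uv^T}\Lambda^\dagger\big)
\le2\ex{w^Tw^\#}+2\tr\big(\Lambda\ex{vv^T}\Lambda^\dagger\big).
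\]
By (\ref{trace}) and the bound on $\im\Xi$, the last term differs from $\ex{v^Tv}$ by a uniformly bounded amount. In the same way, $2\ex{z^Tz^\#}$ differs from $\ex{x^TC^TCx}$ by a constant. Now let $V=\xi^T\tilde P\xi$. It follows from (\ref{moment}) and (\ref{ext}) that
\[
\frac d{dt}\ex V+\delta_0\ex{\xi^T\xi}\le2\Big(\ex{w^Tw^\#}-\frac1{\gamma^2}\ex{z^Tz^\#}\Big)+c_0,
\]
where $c_0$ does not depend on the uncertainty. Integrate over $[0,T]$, divide by $T$, and use $\ex{V(T)}\ge0$ and (\ref{iqc}). This gives (i) with $c=(2\delta+c_0)/\delta_0$.

Conversely, suppose that (ii) fails. By Lemma \ref{L2}, there is a dual solution. Multiplying $X_1,X_2,\Omega,\Delta$ by a positive number, we can make $\tr X$ as large as we wish. Fix such a solution and let $\eta>0$. Lemmas \ref{L6} and \ref{L4} give a linear uncertainty with at most $5n+3r$ modes and a Hurwitz closed loop matrix such that, in steady state,
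\[
\ex{w^Tw^\#}\le\tfrac12\gamma^{-2}\tr(CXC^T)+\eta,\qquad\ex{xx^T}\ge X-\eta I.
\]
The second inequality implies $\ex{z^Tz^\#}\ge\frac12\tr(CXC^T)-\frac\eta2\tr(CC^T)$. The time averages converge to these steady state values. Since $\delta>0$, (\ref{iqc}) holds for small $\eta$, while $\ex{x^Tx}\ge\tr X-2n\eta$. Thus (i) fails, and the last assertion of the theorem is also proved. \hfill$\Box$

\medskip\noindent
{\em Proof of Corollary \ref{Cor1}.} Since $A$ is Hurwitz, the strict bounded real lemma states that $\|G\|_\infty<\gamma$ if and only if $\mathcal R(P_1)<0$ for some real symmetric $P_1$; e.g., see \cite{ZDG}. Necessity therefore follows from Theorem \ref{T1}.

For sufficiency, we first show that $\mathcal V\cap\ran B=\{0\}$. Choose $K_0$ with $(A+BK_0)\mathcal V\subset\mathcal V$. If $Bu_0\in\mathcal V$, then
\[
0=N(sI-A-BK_0)^{-1}Bu_0=G_Y(s)\big(I-K_0(sI-A)^{-1}B\big)^{-1}u_0,
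\]
and the rank condition gives $u_0=0$. Hence there is a real matrix $F$ with $FB=I$ and $F\mathcal V=0$. Choose $\epsilon>0$ so that $P'=P_1+\epsilon I$ satisfies $\mathcal R(P')<0$, and put
\[
P_2=P'+F^T(\lambda I-B^TP'B)F,\qquad\lambda\ge\|B^TP'B\|.
\]
Then $P_2>P_1$, $B^TP_2B=\lambda I$, and $P_2h=P'h$ for $h\in\mathcal V$. Thus (\ref{C1}) and (\ref{C3}) hold.

Finally, $sG_Y(s)\to NB$ as $s\to\infty$. If $n=1$, then $\tr A=\frac12\tr(JN^TJN)<0$. The antisymmetric $2\times2$ matrix $N^TJN$ is then invertible, so $N$ and $NB$ have full column rank. \hfill$\Box$

\section{Illustrative Example}\label{sec:example}
We consider a detuned parametric amplifier with Hamiltonian
\[
H_\nu=a_1^*a_1+\tfrac\nu2(q_1p_1+p_1q_1),
\]
and take $z=a_1$. In this case, $\mu(P)=0$ means that the $(q_1,p_1)$ block of $P$ is a multiple of the identity. We compare two ways of damping the amplifier.

First let $L_a=\sqrt\kappa a_1$ with $\kappa>0$. Then
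\[
A=\begin{bmatrix}\nu-\kappa/2&1\\-1&-\nu-\kappa/2\end{bmatrix}
\]
is Hurwitz for $\nu^2<1+\kappa^2/4$. In this range, Corollary \ref{Cor1} shows that the exact condition is $\|G\|_\infty<\gamma$. For $|\nu|\ge\kappa/2$, no positive multiple of the identity satisfies $A^TP+PA<0$. So this conclusion cannot be reached by choosing a Lyapunov operator with $\mu=0$ in the argument of \cite{P13}.

Next let the amplifier be damped only through an optomechanical coupling to a lossy mode $a_2$:
\begin{equation}\label{om}
H=H_\nu+a_2^*a_2+q_1q_2+f,\qquad L_a=\sqrt2a_2.
\end{equation}
The drift $Ax+Bu$ is given by
\begin{align*}
\dot q_1&=\nu q_1+p_1+u_2,&\dot q_2&=-q_2+p_2,\\
\dot p_1&=-q_1-\nu p_1-q_2-u_1,&\dot p_2&=-q_2-p_2-q_1.
\end{align*}
The characteristic polynomial of $A$ is $(s^2+1-\nu^2)(s^2+2s+2)-1$. By the Routh test, $A$ is Hurwitz if and only if $\nu^2<1/2$. In particular, $\|G\|_\infty$ is bounded for $\nu$ near zero.

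\begin{theorem}\label{T2}
Consider the system (\ref{om}) with $z=a_1$ and $\delta>0$. If $-1/\sqrt2<\nu\le0$, it is not robustly mean square stable for any $\gamma>0$. There is a $\nu_0>0$ such that, for $0<\nu<\nu_0$, it is robustly mean square stable if and only if $\gamma>1/\nu$.
\end{theorem}
{\em Proof:} Keeping $q_2=p_2=0$ requires $q_1=0$, which the force $u_2=-p_1$ maintains. Hence $\mathcal V$ is spanned by the unit vector $h$ in the direction $p_1$. If the $(q_1,p_1)$ block of $P_2$ is $\lambda I$, then
\[
h^T\mathcal R(P_2)h=\lambda^2-2\nu\lambda+\gamma^{-2}.
\]
Condition (\ref{C1}) implies $\lambda>0$, so (\ref{C3}) requires $\nu>1/\gamma$.

Conversely, let $A^TP_0+P_0A=-I$. The matrix $P_0$ is continuous in $\nu$, so $2\nu\|P_0\|<1$ for small $\nu>0$. If $\gamma>1/\nu$, then $P_1=2\nu^2P_0$ satisfies
\[
\mathcal R(P_1)\le(-2\nu^2+4\nu^4\|P_0\|^2+\nu^2)I<0,\qquad P_1<\nu I.
\]
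Thus (\ref{C1}) and (\ref{C3}) hold with $P_2=\nu I$. The result follows from Theorem \ref{T1}. \hfill$\Box$

\medskip
For $\nu=0$, the mechanism can be seen directly with one undamped hidden mode $(q_b,p_b)$. For $k>0$, put $\tilde p_1=p_1-kq_b$, $\tilde p_b=p_b-kq_1$ and
\[
f=\tfrac12\big(\tilde p_1^2-p_1^2+q_b^2+\tilde p_b^2\big).
\]
The pairs $(q_1,\tilde p_1)$ and $(q_b,\tilde p_b)$ are canonical and commute with each other. In these variables, the closed loop is the nominal system together with a free oscillator $\tilde b=(q_b+\imath\tilde p_b)/\sqrt2$. Moreover, $w=-\imath k\tilde b^*$. If $\tilde b$ starts in its ground state, then for all time
\[
\ex{ww^*}=0,\qquad\ex{w^*w}=k^2,\qquad\ex{p_1^2}\ge k^2/2.
\]
The force consists of vacuum fluctuations which are not counted in (\ref{iqc}), and the motion that they cause never reaches the output field.

Now add a loss channel $\sqrt\epsilon\,a_1$ to $L_a$. For any $\epsilon>0$, the matrix $NB$ then has full column rank. For small $\epsilon$, Corollary \ref{Cor1} shows that the threshold for $\gamma$ is the $H^\infty$ norm, which has a finite limit as $\epsilon\to0$. At $\epsilon=0$, the threshold is infinite.

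\section{Conclusions}\label{sec:conclusions}
We have obtained a necessary and sufficient condition for the robust mean square stability of a stable linear quantum system whose nonlinear dynamic uncertainty satisfies only the first QSIQC of \cite{P13}, imposed along the closed loop trajectory. The second derivative constraint is redundant when the transfer function from the force to the output field is left invertible. In general it cannot be omitted, and an example shows that omitting it can reduce the stability margin to zero. We have not determined whether the condition remains necessary when the QSIQC is required to hold for a larger class of exosystems.

\end{document}
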